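# Outlasting the Balinski-Young Theorem: Structure and Probability of Unavoidable Flaws on Random Censuses

Claude

*Autonomous unpublished manuscript*

## Abstract

By the Balinski-Young Theorem, no apportionment method for four or more states can always stay within quota and avoid the population paradox. Its proofs use carefully chosen censuses. This paper asks how many *random* censuses it takes before a flaw becomes unavoidable, whatever method is used.

Fix $n\ge4$ states, let the number of seats $M$ grow, and draw censuses independently with population shares uniform on the simplex. The best fixed method lasts for order $M$ censuses. Up to logarithmic factors, the best method that remembers earlier censuses lasts for $M^{4/3}$. Up to such factors, the best method that knows every census in advance lasts for $M^{3/2}$ if $n\ge5$ and for $M^{8/5}$ if $n=4$. If the shares are instead uniform on an open set where they are bounded away from zero, this last quantity has order $M^2$, provided the set allows a share above $1/(n-2)$. If it allows no such share, the Webster method never fails.

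## 1. Introduction

Two basic requirements in apportionment are that every state receive its quota rounded up or down, and that no state lose seats while a more slowly growing state gains them. Balinski and Young (2001) showed that these requirements conflict once there are four states. Gölz, Peters, and Procaccia (2022) removed the symmetry assumptions from this theorem using five states. Varshney (2026) did so for four states by comparing different house sizes, and noted that such constructions leave the frequency of the obstruction undetermined.

Wunder and Cutrone (2025) set out to quantify the theorem. For the classical divisor methods on three states, they gave criteria tests for quota violations and computed their probabilities. They proposed extending this study to more states and to the class of all apportionment methods.

For the class of all methods, one census is not enough, since a single census can always be apportioned within quota. The theorem constrains how several censuses fit together. We therefore draw $T$ independent censuses and ask how large $T$ can be before a flaw is forced. We call this the *lifespan*. For fixed $n\ge4$ and $M\to\infty$, it is a power of $M$ up to logarithmic factors, with the following exponents.

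| Shares are uniform on | Fixed method | Past known | All censuses known |
|---|---|---|---|
| the simplex, $n\ge5$ | $1$ | $4/3$ | $3/2$ |
| the simplex, $n=4$ | $1$ | $4/3$ | $8/5$ |
| the simplex with all shares above a small $\eta>0$ | $1$ | $4/3$ | $2$ |

The last column does not depend on a choice of method. It gives the size at which a random set of censuses becomes a proof of the Balinski-Young Theorem. The first two columns are attained by simple explicit methods, and the upper bounds assume no symmetry, consistency, or divisor structure.

Earlier probabilistic work in apportionment mostly studies particular methods. This includes work on quota violations (Janson 2014; Wunder and Cutrone 2025, 2026) and on the Alabama paradox (Janson and Linusson 2012; McCune 2026). Cembrano et al. (2025) study online apportionment with a different aim, proportionality of cumulative seat totals. Quantitative impossibility theorems for voting, such as those of Mossel (2012) and Xia (2021), bound how often a fixed rule fails, which corresponds to our first column. Our counting of cycles and our chains of forced decisions adapt ideas from random 2-SAT (Chvátal and Reed 1992).

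## 2. Preliminary Notation and Definitions

Let $\mathcal S=\{x\in\mathbb R_{>0}^n:\sum x_i=1\}$ be the simplex of population shares. A *census* is a vector of standard quotas $q=Mx$ with $x\in\mathcal S$. An *apportionment* is a vector $a\in\mathbb Z_{\ge0}^n$ with sum $M$. It is *within quota* if $|a_i-q_i|<1$ for all $i$.

**Definition 2.1** (Flawless Record). Apportioned censuses $(q,a)$ and $(q',a')$ form a *paradox on* $\{i,j\}$ if, for one of the two orders of $i$ and $j$,
$$a_i'<a_i,\qquad a_j'>a_j,\qquad \frac{q_i'}{q_i}>\frac{q_j'}{q_j}.$$
This is the population paradox in its relative form, and it is symmetric in the two censuses. A *record* is a set of apportioned censuses. It is *flawless* if every member is within quota and no two members form a paradox.

**Definition 2.2** (Lifespan). Let $q^1,\dots,q^T$ be independent random censuses with a common distribution. A method is

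- *fixed* if $a^t=F(q^t)$ for a single function $F$;
- *online* if $a^t$ is a function of $q^1,\dots,q^t$;
- *offline* if $a^t$ is a function of $q^1,\dots,q^T$.

The functions are measurable and may depend on $M$, $T$, and the distribution. For each class, let $P(T,M)$ be the supremum of the probability of producing a flawless record. The lifespan of the class is *at least* $h(M)$ if $P(T,M)\to1$ whenever $M\to\infty$ and $T/h(M)\to0$. It is *at most* $h(M)$ if $P(T,M)\to0$ whenever $M\to\infty$ and $T/h(M)\to\infty$. It *is* $h(M)$ if both hold.

The function $P(T,M)$ is nonincreasing in $T$. Randomized methods do no better, since one can condition on their random choices.

Throughout, the shares have a density that lies between two positive constants on a relatively open set $\Omega\subseteq\mathcal S$ and vanishes elsewhere. The density does not depend on $M$. Put
$$\theta=\sup_{x\in\Omega}\max_i x_i,\qquad \Lambda=\log M.$$
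The shares are *bounded below* if $\inf_{x\in\Omega}\min_i x_i>0$. The case $\Omega=\mathcal S$ includes the uniform distribution used by Wunder and Cutrone (2025).

## 3. Results

The main theorems are collected here under their later numbers.

**Theorem 5.3** (Classification of Domains). *Let $n\ge3$. If $\theta\le1/(n-2)$, the Webster method is flawless on all of $M\Omega$ for every $M$. If $\theta>1/(n-2)$, there is $c>0$ such that, for large $M$, every flawless record omits a set of censuses of probability at least $c$.*

**Theorem 6.1** (Fixed Methods). *If $n\ge4$ and $\theta>1/(n-2)$, the fixed lifespan is $M$.*

**Theorem 6.2** (Online Methods). *Let $n\ge4$. The online lifespan is at least $M^{4/3}\Lambda^{-1/3}$, and at least $M^{4/3}$ if the shares are bounded below. If $\theta>2/(n-1)$, it is at most $M^{4/3}$.*

**Theorem 7.1** (Offline Methods, Shares Bounded Below). *If $n\ge4$, the shares are bounded below, and $\theta>1/(n-2)$, the offline lifespan is $M^2$.*

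**Theorem 7.2** (Offline Methods, Full Simplex). *Let $\Omega=\mathcal S$.*

*(a) For $n\ge5$, the offline lifespan is at least $M^{3/2}\Lambda^{-3/4}$ and at most $M^{3/2}\Lambda^{2n+2}$.*

*(b) For $n=4$, it is at least $M^{8/5}\Lambda^{-4/5}$ and at most $M^{8/5}\Lambda^{10}$.*

## 4. Background Information

### 4.1 Assumptions

Unless stated otherwise, $n\ge4$ is fixed and $M$ is large. The letters $c,C$ denote positive constants that depend only on $n$ and the density, and they may change from line to line. "With high probability" means with probability tending to $1$.

Almost surely the quotas of a census are linearly independent over $\mathbb Q$. We assume this when constructing apportionments of random censuses, so there are no ties. Since $n\ge4$, any $k\le3$ quotas of a random census have joint density at most $C/M^k$. We use this bound repeatedly.

### 4.2 Introductory Lemmas and Definitions

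The *error* of a rounding on a set $S$ of states is $\sum_{i\in S}(a_i-q_i)$.

**Lemma 4.1** (Completion). *If each state of $S$ is rounded up or down and the error lies in $(-1,1)$, the rounding extends to an apportionment within quota.*

*Proof.* The number of remaining seats is an integer at distance less than $1$ from $\sum_{i\notin S}q_i$. It therefore lies between $\sum_{i\notin S}\lfloor q_i\rfloor$ and $\sum_{i\notin S}\lceil q_i\rceil$. ∎

A rounding is *Webster on* $S$ if some $\lambda>0$ satisfies $|a_i-\lambda q_i|\le\frac12$ for all $i\in S$. Two apportionments that are Webster on $\{i,j\}$ form no paradox on that pair. Indeed, $a_i'<a_i$ and $a_j'>a_j$ give $q_i'/q_i\le\lambda/\lambda'\le q_j'/q_j$.

A *demand* is a requirement of one of two kinds: that one given state be rounded to the nearest integer, or that the apportionment be Webster on one given pair.

**Lemma 4.2** (Two Demands). *Any two demands can be met by an apportionment within quota.*

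*Proof.* We first show that a set $S$ of two or three states has a rounding, within quota and Webster on $S$, whose error is less than $(|S|-1)/2$ in absolute value. Start with nearest rounding, whose error is less than $|S|/2$ in absolute value. If this does not suffice, all states of $S$ were rounded in the same direction. Move $\lambda$ away from $1$ until the first of them is rounded the other way. The absolute error is then less than $\frac12$.

If the two demands involve at most two states in total, round these to the nearest integer. If they concern two overlapping pairs, apply the first paragraph to the union. Otherwise they concern disjoint sets, and each can be met with absolute error less than $\frac12$. In every case Lemma 4.1 applies. ∎

The next lemma is an instance of controlled rounding (Cox and Ernst 1982).

**Lemma 4.3** (Two Censuses). *Any two censuses have a flawless apportionment.*

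*Proof.* Consider the circulation with values $q_i$ on arcs $X\to i$, $q_i'$ on arcs $i\to Y$, $q_i'-q_i$ on arcs $Z\to i$, and $M$ on $Y\to X$. By the integrality theorem for network flows, there is an integer circulation in which each value is replaced by its floor or ceiling. This gives $a,a'$ within quota such that a state gains seats only if its quota rises, and loses seats only if its quota falls. ∎

**Definition 4.4** (Links). Two censuses are *linked on* $\{i,j\}$ if some apportionments of them within quota form a paradox on that pair. A sample of censuses thus forms a multigraph whose edges, the *links*, are labeled by pairs of states.

**Lemma 4.5** (One Pair). *If all links between a census $q$ and a flawless record lie on one pair $\{i,j\}$, then $q$ can be added so that the record stays flawless.*

*Proof.* Let $k=\lfloor q_i\rfloor$ and $l=\lfloor q_j\rfloor$. Both choices $(a_i,a_j)=(k+1,l)$ and $(k,l+1)$ can be completed by Lemma 4.1.

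Suppose the first forms a paradox with $(q',a')$. If $a_i'\ge k+2$ and $a_j'\le l-1$, then $q_i'>q_i$ and $q_j'<q_j$, which is no paradox. Hence $a_i'\le k$, $a_j'\ge l+1$, and $q_i'/q_j'>q_i/q_j$. Likewise, if the second choice forms a paradox with $(q'',a'')$, then $a_i''\ge k+1$, $a_j''\le l$, and $q_i''/q_j''<q_i/q_j$. These two members of the record would form a paradox with each other, so one of the choices is available. ∎

We need a finer classification of links. A link on $\{i,j\}$ has *pivot* $j$ if $j$ is smaller than $i$ in both censuses, and no paradox on the pair is possible within quota when both round $j$ to the nearest integer. A link without a pivot is *tight*.

A link is *mild* if it has a pivot that is among the two smallest states in both censuses. All other links are *serious*. A mild link demands nearest rounding of its pivot, and a serious link demands a Webster rounding of its pair. A link whose demand is met at both ends produces no paradox.

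Write $\bar q_i=1+q_i$, and let $z_1<z_2<z_3$ be the three smallest of these numbers.

**Lemma 4.6** (Geometry of Links). *Let $q,q'$ be linked on $\{i,j\}$ with $q_j<q_i$, and put $\Delta=q'-q$. Then*
$$|\Delta_j|<1,\qquad |\Delta_i|<\min(M,\,q_i/q_j)\le 2M/\bar q_j.$$
*If the link is tight, then $|\Delta_i|<1$ and $|\Delta_j|<3\bar q_j/\bar q_i$.*

*Proof.* Suppose $i$ loses and $j$ gains in the paradox. Staying within quota forces $\Delta_i<1$ and $\Delta_j>-1$, so
$$-\frac1{q_j}<\frac{\Delta_j}{q_j}<\frac{\Delta_i}{q_i}<\frac1{q_i}.$$
If $j$ loses and $i$ gains, the same inequalities hold for $-\Delta$. This proves the first claim.

If a paradox occurs with $j$ rounded to the nearest integer in both censuses, the leftmost bound improves to $0$. Then $|\Delta_i|<1$ and $|\Delta_j|<q_j/q_i\le\bar q_j/\bar q_i$. The only other way for the link to be tight is $q_i'<q_j'$. In that case the first claim, applied from $q'$, gives $|\Delta_i|<1$. Hence $q_i<q_j+2$, and $3\bar q_j/\bar q_i>1>|\Delta_j|$. ∎

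Call two censuses *twins* if they are joined by two links with different demands.

**Lemma 4.7** (Probability of Links). *Fix $q$ and let $q'$ be random.*

*(a) The probability of a link whose smaller state in $q$ is $j$ is at most $C/(M\bar q_j)$.*

*(b) The probability of a serious link is at most $C/(Mz_3)$.*

*(c) For $n=4$, the probability of being twins is at most $C/(M^2z_2)$. For every $n\ge4$, two independent random censuses are twins with probability at most $C/M^3$.*

*Moreover, for a random census,*
$$\mathbb E\frac1{z_2}\le\frac CM,\quad \mathbb E\frac1{z_3^2}\le\frac C{M^2},\quad \mathbb E\frac1{z_1z_3}\le\frac{C\Lambda}{M^2},\quad \mathbb E\frac1{z_1z_2}\le\frac{C\Lambda^2}{M^2},\quad \mathbb E\frac1{z_1z_2z_3}\le\frac{C\Lambda^3}{M^3}.\tag{4.1}$$

*Proof.* The vector $(z_1,z_2,z_3)$ has density at most $C/M^3$ on $1\le z_1\le z_2\le z_3\le M+1$. Integration gives (4.1). Part (a) follows from Lemma 4.6.

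For (b), a tight link has probability at most $C/M^2$. A pivot outside the two smallest states of $q$ is covered by (a). If the pivot $j$ is outside the two smallest states of $q'$, some third state $k$ has $q_k'<q_j'<\bar q_j$. Then $(q_i',q_j',q_k')$ lies in a box of volume at most $CM$, which has probability at most $C/M^2$.

For (c), look at the smaller state, in $q$, of each of the two links. There are three cases.

- These states differ, say $q_j<q_k$. Both quotas change by less than $1$, and the larger state paired with $k$ changes by at most $2M/\bar q_k$. This has probability at most $C/(M^2z_2)$.
- They are the same state $j$, and one of the links, on $\{i,j\}$, is tight. Three quotas of $q'$ lie in a box of volume $C(\bar q_j/\bar q_i)(M/\bar q_j)$. This gives the same bound.
- Both links have pivot $j$. Since their demands differ, both are serious. In one of the censuses $j$ therefore has two smaller and two larger states, so $n\ge5$. Conditioning on that census gives probability at most $C/(Mz_3^2)$.

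Taking expectations with (4.1) finishes the proof. ∎

## 5. Structure of Flawless Records

### 5.1 A Criteria Test for All Methods

The following test gives necessary conditions that hold for every method. It extracts rounding thresholds from pairwise comparisons of states, as Balinski and Young (2001) do when characterizing divisor methods. Here the record may be an arbitrary set of censuses.

Put $m=n-1$ and fix an integer $K\ge2$. For a census $q$ and a vector $l\in\mathbb Z^m$, write
$$y_j=\frac{Kq_j}{q_n},\qquad u_j=l_j-y_j\quad(1\le j\le m),\qquad \sigma_K=m-\frac M{K-1}.$$

**Theorem 5.1** (Flawless Record Criteria Test). *For every flawless record and every $K\ge2$, there are numbers $\varphi_j(k)\in[0,1]$, for $1\le j\le m$ and $k\in\mathbb Z$, such that every census in the record and every $l\in\mathbb Z^m$ satisfy:*

1. *If $\sum l_j=M-K+m$ and $\sum u_j<\sigma_K$, then $u_j\le\varphi_j(l_j)$ for some $j$.*
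2. *If $\sum l_j=M-K+1$ and $\sum u_j>1$, then $u_j\ge\varphi_j(l_j)$ for some $j$.*

*Statement 2 also holds, with the same numbers, for every census that can be added to the record without a flaw.*

*Proof.* Let $\varphi_j(k)$ be the supremum of $0$ and of the values $k-y_j$ over members of the record with $a_n<K$ and $a_j\ge k$. Such a member has $q_n<K$, so $y_j>q_j>k-1$. Thus $\varphi_j(k)\le1$. Note that $q_n=KM/(K+\sum y_j)$ for every census.

Under the hypothesis of 1, $K+\sum y_j>KM/(K-1)$. Hence $q_n<K-1$ and $a_n<K$. Then $\sum_{j\le m}a_j>M-K=\sum(l_j-1)$, so $a_j\ge l_j$ for some $j$. For this $j$ we have $u_j\le\varphi_j(l_j)$ by definition.

Under the hypothesis of 2, $q_n>K$ and so $a_n\ge K$. Then $a_j<l_j$ for some $j$, which gives $y_j<q_j<l_j$ and $u_j>0$. A member $(q',a')$ of the record with $a_n'<K$, $a_j'\ge l_j$, and $y_j'<y_j$ would form a paradox with $(q,a)$ on $\{j,n\}$. Hence $u_j\ge\varphi_j(l_j)$. ∎

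### 5.2 Classification of Domains

We first convert volumes in the coordinates $u$ into probabilities. Fix $x^*\in\Omega$, labeled so that $x_n^*$ is largest. Take $\rho>0$ so small that
$$\Omega_0=\{x\in\mathcal S:\|x-x^*\|_\infty<4n\rho\}$$
lies in $\Omega$ and has shares bounded below. Let $I_i$ be the set of integers within $\rho M$ of $Mx_i^*$. Call $(l,K)\in\mathbb Z^n$ *admissible* if its sum is $M+1$ or $M+m$ and $\|(l,K)-Mx^*\|_\infty\le3n\rho M$.

For admissible $(l,K)$ and $u\in[-m,m]^m$, the census with $y=l-u$ is $M(y,K)/(K+\sum y_j)$. It is within bounded distance of $(l,K)$, so it lies in $M\Omega_0$, and each census arises from boundedly many admissible vectors. The map $y\mapsto(x_1,\dots,x_m)$ has Jacobian $K/(K+\sum y_j)^{m+1}\ge cM^{-m}$. We obtain the following.

> **(V)** Choose $N$ distinct admissible vectors, and for each a set of $u\in[-m,m]^m$ of volume at least $v$. The resulting censuses have total probability at least $cvN/M^m$.

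**Lemma 5.2.** *Suppose $x_n^*>1/(n-2)$ and $\rho$ is small enough. There is a family of at most $e^{CM^2}$ subsets of $M\Omega_0$, each of probability at least a constant $c_0>0$, such that every flawless record avoids one of them. Consequently, for a suitable $C_0$ and all $T\ge C_0M^2$, with probability at least $1-e^{-cT}$ every flawless record omits at least $c_0T/2$ of the sampled censuses in $M\Omega_0$.*

*Proof.* Since $m-1/x_n^*>1$, we can choose $\gamma>0$ with $1/\gamma$ an integer, and then $\rho$, so that $\sigma_K\ge1+3\gamma$ for all $K\in I_n$. For each $K\in I_n$ and $0\le k\le M$, round $\varphi_j(k)$ down to a multiple $\psi_j(k)$ of $\gamma/(2m)$. There are at most $e^{CM^2}$ possible arrays $\psi$.

Let $Z(\psi)$ consist of the censuses that, for some admissible $(l,K)$ with $K\in I_n$, satisfy either

- the hypothesis of statement 1, with $u_j>\psi_j(l_j)+\gamma/(2m)$ for all $j$; or
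- the hypothesis of statement 2, with $u_j<\psi_j(l_j)$ for all $j$.

In both cases $u\in[-m,m]^m$. By Theorem 5.1 the record avoids $Z(\psi)$.

Fix $K\in I_n$. Since $0\le\psi_1\le1$, any $1/\gamma$ consecutive terms of a progression with difference $m-1$ include a term $l_1$ with
$$\psi_1(l_1+m-1)-\psi_1(l_1)\le\gamma.$$
So at least $cM$ values $l_1\in I_1$ have this property. Take one of them, take $l_j\in I_j$ for $1<j<m$, and determine $l_m$ by $\sum l_j=M-K+1$. Let $l'$ be obtained by adding $m-1$ to $l_1$, so that $\sum l_j'=M-K+m$.

If $\sum\psi_j(l_j)\ge1+\gamma$, the second case supplies a simplex of values of $u$ at $(l,K)$, with side at least $\gamma$. Otherwise $\sum\psi_j(l_j')\le1+2\gamma\le\sigma_K-\gamma$, and the first case supplies a simplex at $(l',K)$ with side at least $\gamma/2$. There are at least $cM^m$ choices of $(l,K)$. By (V), $Z(\psi)$ has probability at least some constant $c_0$.

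By Chernoff's bound, a given $Z(\psi)$ contains fewer than $c_0T/2$ sampled censuses with probability at most $e^{-c_0T/8}$. A union bound over $\psi$ proves the last claim. ∎

**Theorem 5.3** (Classification of Domains). *Let $n\ge3$. If $\theta\le1/(n-2)$, the Webster method is flawless on all of $M\Omega$ for every $M$. If $\theta>1/(n-2)$, there is $c>0$ such that, for large $M$, every flawless record omits a set of censuses of probability at least $c$.*

*Proof.* The second statement follows from Lemma 5.2. The first follows from a known bound (Janson 2014, Theorem 3.3), which we recall. A Webster apportionment has $a_i=\lambda q_i+e_i$ with $|e_i|\le\frac12$ for all $i$. Summing gives $a_i-q_i=e_i-x_i\sum_je_j$, so
$$|a_i-q_i|\le\tfrac12\bigl(1+(n-2)x_i\bigr).$$
This is less than $1$ on the open set $\Omega$. Webster apportionments form no paradoxes. ∎

For $n=3$ the condition $\theta\le1/(n-2)$ always holds, which recovers the special role of the Webster method for three states.

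## 6. Probability of Flaws in Fixed and Online Methods

Let $F_0$ round the two smallest states to the nearest integer and distribute the remaining seats among the other states by largest remainders. By Lemma 4.1 it stays within quota. It meets the demand of every mild link.

### 6.1 Fixed Methods

**Theorem 6.1.** *If $n\ge4$ and $\theta>1/(n-2)$, the fixed lifespan is $M$.*

*Proof.* The method $F_0$ can fail only on a serious link. By Lemma 4.7(b) and (4.1), the expected number of serious links is at most $CT^2/M^2$. This proves the lower bound.

Now let $F$ be any fixed method, and take $\Omega_0$ from Lemma 5.2. Let $v$ be the probability that $F$ violates quota. Let $\pi$ be the probability that two independent censuses lie in $M\Omega_0$, are apportioned within quota, and form a paradox.

Sample $T_0=\lceil C_0M^2\rceil$ censuses and keep those in $M\Omega_0$. Deleting the quota violations and one member of each remaining paradoxical pair leaves a flawless record. By Lemma 5.2 the expected number of deletions is at least $cT_0$, so
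$$v+T_0\pi\ge c.$$
If $v\ge c/2$, then $F$ survives $T$ censuses with probability at most $(1-c/2)^T$.

Otherwise $\pi\ge c'/M^2$ for a constant $c'>0$. Let $X$ count the pairs, among $T$ censuses, of the kind defining $\pi$. A given census in $M\Omega_0$ is linked to a random one with probability at most $C/M^2$. Hence $\operatorname{Var}X\le\mathbb EX+CT^3\pi/M^2$, while $\mathbb EX=\binom T2\pi$. Chebyshev's inequality gives
$$\Pr(X=0)\le C\left(\frac{M^2}{T^2}+\frac1T\right).$$
Both bounds are uniform in $F$ and tend to $0$ when $T/M\to\infty$. ∎

### 6.2 Online Methods

**Theorem 6.2.** *Let $n\ge4$. The online lifespan is at least $M^{4/3}\Lambda^{-1/3}$, and at least $M^{4/3}$ if the shares are bounded below. If $\theta>2/(n-1)$, it is at most $M^{4/3}$.*

*Proof of the lower bounds.* Use $F_0$ unless it creates a paradox with an earlier census. In that event, use any apportionment that keeps the record flawless, if one exists.

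By Lemma 4.7, the expected number of twins is at most $CT^2/M^3$. The expected number of censuses with a serious link to one census and any link to another is at most
$$CT^3\,\mathbb E\frac1{M^2z_1z_3}\le\frac{CT^3\Lambda}{M^4}.$$
If the shares are bounded below, then $z_1\ge cM$ and the factor $\Lambda$ disappears. So in the stated ranges, with high probability, each serious link is the only link at either of its ends. Those ends are apportioned successfully by Lemma 4.5. All other censuses are linked only mildly and only to one another, so the method applies $F_0$ to them without a paradox. ∎

For the upper bound, we show that the first half of the censuses forces many large values of $\varphi$. Each pair of such values excludes a small region, and a later census falls into one of these regions.

*Proof of the upper bound.* Let $T/M^{4/3}\to\infty$. By monotonicity we may assume $T\le M^{3/2}$. Use the notation of Section 5.2 with $x_n^*>2/m$. Choose $\gamma$ with $1/\gamma$ an integer, and then $\rho$, so that $\sigma_K\ge m(\frac12+3\gamma)$ for all $K\in I_n$.

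A *type* is a vector $b\in\{0,\gamma,\dots,1\}^m$ with $\sum b_j\le m(\frac12+2\gamma)$. A census is a *probe* of type $b$ at $K$ if there is an $l$ with
$$l_j\in I_j\ \ (j<m),\qquad \sum l_j=M-K+m,\qquad b_j<u_j<b_j+\gamma\ \ (j\le m).$$
A probe satisfies the hypothesis of statement 1 in Theorem 5.1.

Put $R=\lfloor\delta T/M\rfloor$ for a small constant $\delta>0$. Call $K$ *rich* if, for every type, the first $\lfloor T/2\rfloor$ censuses contain $mR$ probes at $K$, no two of which agree in any coordinate $l_j$.

Collect such probes greedily. Those already collected exclude at most $CRM^{m-2}=o(M^{m-1})$ vectors $l$. By (V), each new census is then usable with probability at least $c/M$. For small $\delta$, Chernoff's bound shows that each $K\in I_n$ is rich with probability at least $1-Ce^{-cT/M}$. So with high probability all are rich.

Suppose this holds and the first half has been apportioned flawlessly. Fix $K\in I_n$ and apply Theorem 5.1 to that record. Let $v_j$ be the $R$th largest of the numbers $\varphi_j(k)$ with $|k-Mx_j^*|\le n\rho M$. We claim that
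$$\sum v_j\ge m\left(\tfrac12+\gamma\right).$$
If not, rounding each $v_j$ up to a multiple of $\gamma$ gives a type $b$. Each of its $mR$ probes has an index $j$ with $\varphi_j(l_j)\ge u_j>v_j$. Some index occurs $R$ times, with distinct values of $l_j$. This contradicts the definition of $v_j$.

The two largest values, say $v_i$ and $v_j$, therefore have sum at least $1+2\gamma$. Choose $l_i$ and $l_j$ among the $R$ arguments giving the largest values of $\varphi_i$ and $\varphi_j$ in the ranges above. Of the other $m-2\ge1$ coordinates, choose all but one in their sets $I_k$, and determine the last by $\sum l_k=M-K+1$. Then $(l,K)$ is admissible and $\sum\varphi_k(l_k)\ge1+2\gamma$. By statement 2, a simplex of values of $u$ with side $2\gamma$ consists of censuses that cannot be added.

There are at least $cM\cdot R^2M^{m-3}$ choices of $(l,K)$. By (V), the excluded censuses have probability at least $cR^2/M^2\ge cT^2/M^4$. The second half avoids them with probability at most $\exp(-cT^3/M^4)$, which tends to $0$. ∎

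## 7. Probability of Flaws in Offline Methods

An offline method can succeed exactly when the sample has a flawless apportionment.

### 7.1 Shares Bounded Below

**Theorem 7.1.** *If $n\ge4$, the shares are bounded below, and $\theta>1/(n-2)$, the offline lifespan is $M^2$.*

*Proof.* The upper bound follows from Lemma 5.2. For the lower bound, let $T=o(M^2)$ and let all shares be at least $\eta$. By Lemma 4.6, linked censuses differ by less than $1/\eta$ in both quotas of the pair.

Call an ordering of a set of censuses *connected* if each census after the first is linked to an earlier one. Call a census *crowded* in that ordering if its links to earlier censuses lie on at least two different pairs. We claim that with high probability no connected ordering of any subset has two crowded censuses.

Such an ordering of $v$ censuses yields the following description: a rooted spanning tree of links with their labels, two crowded censuses, and for each of these a third state together with an earlier census whose quota in that state is within $1/\eta$. There are at most $v^{v-1}n^{2v}(nv^2)^2$ descriptions. To bound the probability of one, reveal the censuses in an order where each refers only to earlier ones. The root is unconstrained, the two crowded censuses each contribute a factor $C/M^3$, and the others each contribute $C/M^2$. The probability that the claim fails is thus at most
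$$\sum_{v\ge3}\frac{T^v}{v!}\,v^{v+3}\,\frac{C^v}{M^{2v}}\le\sum_{v\ge3}v^3\left(\frac{CT}{M^2}\right)^v\longrightarrow0.$$

Assume the claim, and consider one component of the link multigraph. Call a cycle *mixed* if its labels are not all equal, allowing cycles of length two. A crowded census closes a mixed cycle. So if there is no mixed cycle, we apportion the component in any connected ordering using Lemma 4.5.

Otherwise take a shortest mixed cycle. If it has length two, apportion it by Lemma 4.3. If it is longer, there are no further links among its censuses, because a parallel link or a chord would give a shorter mixed cycle. By Lemma 4.2, each census on the cycle can be apportioned so as to be Webster on the pairs of its two links. The cycle is then flawless.

Order the cycle so that it ends at a census where the label changes, and extend this to a connected ordering of the component. That census is crowded, so no later one is. Lemma 4.5 now apportions the rest. ∎

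### 7.2 The Full Simplex

On the full simplex, censuses containing very small states have many more links. This shortens the lifespan.

**Theorem 7.2.** *Let $\Omega=\mathcal S$.*

*(a) For $n\ge5$, the offline lifespan is at least $M^{3/2}\Lambda^{-3/4}$ and at most $M^{3/2}\Lambda^{2n+2}$.*

*(b) For $n=4$, it is at least $M^{8/5}\Lambda^{-4/5}$ and at most $M^{8/5}\Lambda^{10}$.*

#### 7.2.1 The Lower Bound for Five or More States

By Lemma 4.7, a random census imposes a given demand on $q$ with probability at most
$$\frac C{Mz_1},\qquad\frac C{Mz_2},\qquad\text{or}\qquad\frac C{Mz_3},\tag{7.1}$$
according as the demand concerns the smallest state of $q$, the second smallest, or a pair.

Let $T=o(M^{3/2}\Lambda^{-3/4})$. With high probability there are no twins, so different demands on a census come from different censuses. By (7.1) and (4.1), the expected number of censuses receiving three different demands from three different censuses is at most
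$$CT^4\,\mathbb E\frac1{M^3z_1z_2z_3}\le\frac{CT^4\Lambda^3}{M^6}\longrightarrow0.$$
Thus with high probability every census receives at most two demands. Lemma 4.2 meets them all, and the record is flawless. ∎

#### 7.2.2 The Lower Bound for Four States

Let $n=4$ and $T=o(M^{8/5}\Lambda^{-4/5})$. By monotonicity we may assume $T\ge M^{3/2}$. Twins and censuses with three demands may now occur. We show that they can still be accommodated.

**Step 1: twins are isolated.** By Lemma 4.7, the expected number of censuses having a twin and a link to a third census is at most
$$CT^3\,\mathbb E\frac1{M^3z_1z_2}\le\frac{CT^3\Lambda^2}{M^5}\longrightarrow0.$$
So with high probability each pair of twins is a whole component. Apportion these by Lemma 4.3 and set them aside.

**Step 2: serious links are regular.** Suppose a serious link on $\{i,j\}$ has pivot $j$. In one of its censuses, say $q$, state $j$ is third smallest and $i$ is largest. By Lemma 4.6, the two quotas outside the pair have sum at most $2q_j$ in $q$, and at most $2q_j+1+2M/\bar q_j$ in $q'$.

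If $q_j<\sqrt M$, the latter bound is at most $CM/z_3$. Given $q$, such a link then has probability at most $C/(Mz_3^2)$. Integrating over $z_3\le2\sqrt M$ gives $CM^{-7/2}$, and $T^2M^{-7/2}\to0$.

So with high probability every serious link is *regular*, meaning that it is tight, or that its pivot satisfies $\min(q_j,q_j')\ge\sqrt M-1$ and the quotas outside the pair are at most $6\min(q_j,q_j')$ in both censuses.

**Step 3: a serious link rarely continues.** Fix three censuses $q,w,w'$ of the sample, and a pair $\{i,j\}$ with $q_j<q_i$ other than the two smallest states of $q$. Let $q'$ be a fourth census. We claim that, conditionally on $q,w,w'$, the probability that $q'$ has a regular serious link to $q$ on $\{i,j\}$ and also has a link on some other pair is at most
$$\frac{CT\Lambda}{M^3z_3}.\tag{7.2}$$

The first link confines $(q_i',q_j')$ to a rectangle of area $A$, and each other quota of $q'$ to an interval of length $Y$. We may take
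$$(A,Y)=(C\bar q_j/\bar q_i,\ M)\ \text{ if the link is tight},\qquad (A,Y)=(CM/\bar q_j,\ C\bar q_j)\ \text{ otherwise}.$$
In the first case $\bar q_i\ge z_3$. In the second, regularity gives $\bar q_j\ge z_3/6$ and $\bar q_j\ge\sqrt M$. In both cases, therefore,
$$\frac{AY}{\bar q_j}\le\frac{CM}{z_3},\qquad A\le\frac{CM}{z_3},\qquad\frac{AM}{\bar q_j}\le\frac{CM^{3/2}}{z_3}.$$
In both cases we also have $q_i',q_j'>q_j-1$, and hence $\bar q_i',\bar q_j'\ge\bar q_j/2$.

Given $q'$, a link to a census other than $q,w,w'$ has probability at most $(CT/M)\sum_k1/\bar q_k'$. Integrate this over the region allowed for $q'$, treating $k\in\{i,j\}$ and $k\notin\{i,j\}$ separately. The result is at most
$$\frac{CT}{M^4}\left(\frac{AY}{\bar q_j}+A\Lambda\right)\le\frac{CT\Lambda}{M^3z_3}.$$

Next consider a link on another pair from $q'$ to one of $q,w,w'$. By Lemma 4.6, it confines some quota of $q'$ outside $\{i,j\}$ to an interval of length $CM/\bar q_j$. Together with the first link, this has probability at most
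$$\frac{C}{M^3}\cdot\frac{AM}{\bar q_j}\le\frac{CM^{3/2}}{M^3z_3}\le\frac{CT}{M^3z_3}.$$
This proves (7.2).

**Step 4: the apportionment.** Call a remaining census *busy* if it has links on at least two different pairs. We first apportion the busy censuses, meeting the demands of the links between them. A census with at most two such demands is handled by Lemma 4.2. A census whose demands involve only its two smallest states is handled by $F_0$.

Any other busy census $q$ has a regular serious link to a busy census $q'$, on a pair other than its two smallest states. It also receives two further demands, from censuses $w$ and $w'$. Since $q$ has no twin, $q',w,w'$ are distinct. By (7.1), (7.2), and (4.1), the expected number of such configurations is at most
$$CT^4\,\mathbb E\left[\frac1{M^2z_1z_2}\cdot\frac{T\Lambda}{M^3z_3}\right]\le\frac{CT^5\Lambda^4}{M^8}\longrightarrow0.$$
So with high probability the busy censuses have a flawless apportionment. Add the others one at a time by Lemma 4.5. ∎

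#### 7.2.3 Forced Rounding of Small States

For the upper bounds, put $s=\lceil M^{1/2}\rceil$ if $n\ge5$ and $s=\lceil M^{3/5}\rceil$ if $n=4$, and assume
$$T\ge Ms\Lambda^{2n+2}.$$
We show that the sample forces states of size about $s$ to be rounded to the nearest integer. We then find censuses for which this is impossible.

Let $H=2\lceil\Lambda\rceil$. With high probability the sample contains a Poisson sample of mean size $T/2$, and it suffices to show that this has no flawless apportionment. Split it into $H+2$ independent Poisson *batches*, each of mean size $\tau\ge cMs\Lambda^{2n+1}$. A region of volume $v$, measured in any $n-1$ of the quotas, receives a Poisson number of censuses from each batch, with mean at least $c\tau v/M^{n-1}$. Disjoint regions receive independent numbers.

**Lemma 7.3** (Spreading). *Let $V_0,\dots,V_h$ be sets of size $B$, where $\Lambda^2\le B\le M$ and $h\in\{H,H+1\}$. Suppose the arcs from each set to the next are present independently, each with probability at least $\Lambda^2/B$. With probability at least $1-e^{-c\Lambda^2}$, every element of $V_0$ has a path to every element of $V_h$.*

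*Proof.* Fix a starting element, and suppose it reaches $k\ge1$ elements of one layer. Each element of the next layer is then reached independently with probability at least $1-e^{-k\Lambda^2/B}$. If $k\ge B/4$, all are reached except with probability at most $Be^{-\Lambda^2/4}$. If $k<B/4$, the expected number reached is at least
$$0.6\min(k\Lambda^2,B)\ge\max(2.4k,\ 0.6\Lambda^2).$$
By Chernoff's bound, at least $2k$ are then reached except with probability $e^{-c\Lambda^2}$. At most $\log_2M<H-1$ doublings are needed. A union bound over the layers and starting elements completes the proof. ∎

Call a census *central* if $0.62M\le q_n\le0.68M$. Write $f_i=q_i-\lfloor q_i\rfloor$. An apportionment within quota rounds exactly $\sum f_i$ states up.

**Lemma 7.4** (Forced Rounding). *With high probability, every flawless apportionment of the Poisson sample has the following property. If $q$ is central, $j\in\{1,2,3\}$, $s\le q_j<2s$, and $|f_j-\frac12|\ge0.02$, then state $j$ is rounded to the nearest integer.*

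*Proof.* Put $\kappa=\Lambda^{-3}$ and $\varepsilon=(11H+11)\kappa$, so that $\varepsilon$ has order $\Lambda^{-2}$. The graphs constructed below depend only on the sample. Their conclusions therefore hold for all flawless apportionments at once.

**Step 1: the seats of a small state depend almost only on its own quota.** We show that, with high probability, all central $q,q'$ and all $j\in\{1,2,3\}$ satisfy
$$s\le q_j<2s\ \text{ and }\ q_j'\ge q_j+\varepsilon\quad\Longrightarrow\quad a_j'\ge a_j.\tag{7.3}$$

Fix $j$ and another state $r\in\{1,2,3\}$. Put $B=\lceil s/\kappa\rceil$ and $b=M/(10B)$, so that $b\to\infty$. Divide $[0.6M,0.7M]$ into $B$ *blocks* of length $b$ for state $n$. Divide $[0.1M,0.2M]$ in the same way for state $r$.

Let $k\in\{r,n\}$ and let $\beta$ be a block for $k$. Suppose two censuses satisfy
$$q_k\in\beta,\qquad q_k'\in\beta+2b,\qquad q_j\le3s,\qquad q_j'\ge q_j+10\kappa.\tag{7.4}$$
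Then $a_k'>a_k$, while
$$\frac{q_k'}{q_k}\le1+\frac{3\kappa}s<\frac{q_j'}{q_j}.$$
The absence of a paradox thus forces $a_j'\ge a_j$.

Fix a multiple $t$ of $\kappa$ in $[s,2s+1]$. Let $k_h=n$ for even $h$ and $k_h=r$ for odd $h$, and let $V_h$ be the set of blocks for $k_h$. For $0\le h<H$, draw an arc from $\beta\in V_h$ to $\beta'\in V_{h+1}$ if batch $h$ contains a census with
$$q_{k_h}\in\beta+2b,\qquad q_{k_{h+1}}\in\beta',\qquad t+(11h+10)\kappa<q_j<t+(11h+11)\kappa.$$
These three quotas have sum at most $0.95M$, so the region has volume at least $c\kappa b^2M^{n-4}$. Its expected number of censuses is at least
$$\frac{c\tau\kappa}{MB^2}\ge\frac{c\Lambda^{2n-5}}B\ge\frac{c\Lambda^3}B.$$
Regions in one layer are disjoint, so Lemma 7.3 applies. With high probability it applies to all $j$ and $t$ simultaneously.

Given $q,q'$ as in (7.3), choose $t$ with $q_j\le t<q_j+\kappa$. Take a path from the block containing $q_n$ to the block containing $q_n'-2b$. List $q$, then the censuses defining the arcs of this path, and then $q'$. Consecutive members of the list satisfy (7.4), which proves (7.3).

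For $s\le l<2s$, let $\delta_j(l)$ be the least $f_j$ among central censuses with $\lfloor q_j\rfloor=l$ in which $j$ is rounded up, or $1$ if there are none. In a central census with $\lfloor q_j\rfloor=l$, state $j$ is rounded down if $f_j<\delta_j(l)$. By (7.3), it is rounded up if $f_j>\delta_j(l)+\varepsilon$.

**Step 2: every threshold is close to $\frac12$.** Put $d_h=0.01-h(n+1)\varepsilon$, which is positive for $h\le H+1$. Call $(j,l)$ *$h$-high* if $\delta_j(l)\ge\frac12+d_h$, and *$h$-low* if $\delta_j(l)\le\frac12-d_h$. Let $i\ne j$ lie in $\{1,2,3\}$, let $s\le l,l'<2s$, and consider a central census with $\lfloor q_i\rfloor=l$ and $\lfloor q_j\rfloor=l'$.

- Suppose $(i,l)$ is $h$-high, $f_i\in(\frac12+d_h-\varepsilon,\ \frac12+d_h)$, and $f_k>1-\varepsilon$ for all $k\ne i,j$. Then the fractional parts sum to $n-1$, and $f_j<\frac12-d_{h+1}$. Exactly one state is rounded down, and it is $i$. So $j$ is rounded up, and $(j,l')$ is $(h+1)$-low.
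- Suppose $(i,l)$ is $h$-low, $f_i\in(\frac12-d_h+\varepsilon,\ \frac12-d_h+2\varepsilon)$, and $f_k<\varepsilon$ for all $k\ne i,j$. Then the fractional parts sum to $1$, and $f_j>\frac12+d_h-n\varepsilon$. Exactly one state is rounded up, and it is $i$. So $\delta_j(l')\ge f_j-\varepsilon$, and $(j,l')$ is $(h+1)$-high.

For given $l,l'$, each of these two regions has volume at least $c\varepsilon^{n-1}M^{n-3}$, because the other floors can be chosen in at least $cM^{n-3}$ ways. Since $s^2\ge M$, its expected number of censuses in a batch is at least
$$\frac{c\tau\varepsilon^{n-1}}{M^2}\ge\frac{cs\Lambda^3}M\ge\frac{c\Lambda^3}s.$$

For each $i\in\{1,2,3\}$, fix two closed walks from $i$ in the triangle on $\{1,2,3\}$, of lengths $H$ and $H+1$. Along each walk, use batch $h$ to draw the arcs $l\to l'$ of step $h$, alternating between the two kinds of region and starting with either kind. Apply Lemma 7.3 with $B=s$ to these finitely many graphs.

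If $(i,l)$ were $0$-high, the even walk would make it $H$-high and the odd walk would make it $(H+1)$-low. This is impossible. For the same reason it is not $0$-low. Hence $0.49<\delta_i(l)<0.51$, and the lemma follows. ∎

#### 7.2.4 The Upper Bounds

We use the last batch to contradict the property in Lemma 7.4.

**Five or more states.** Consider central censuses with $q_1,q_2,q_3\in[s,2s)$ and
$$f_1,f_2\in(0.34,0.35),\qquad f_k>1-\frac1{10n}\quad(k\ge4).$$
They have $f_3\in(0.30,0.42)$ and $\sum f_i=n-2$, so exactly two states are rounded down. Lemma 7.4 requires states $1$, $2$, and $3$ all to be rounded down.

Since $n\ge5$, there are at least two other states, and the region has volume at least $cs^3M^{n-4}$. Its expected number of censuses is at least $c\tau s^3/M^3\ge c\Lambda s^4/M^2$, which tends to infinity. So with high probability the sample has no flawless apportionment.

**Four states.** Take integers $k_3,k_4$ with $0.63M\le k_4\le0.67M$ and $2.5s\le M-k_3-k_4\le3.5s$. Consider censuses $q,q'$ in which the quotas of states $1$ and $2$ lie in $[s,2s)$ and

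| | $f_1,f_2$ | $f_3$ | $f_4$ | floors of states $3,4$ |
|---|---|---|---|---|
| $q$ | $(0.47,0.48)$ | $(0.04,0.07)$ | $(0.99,1)$ | $k_3,\ k_4$ |
| $q'$ | $(0.52,0.53)$ | $(0.93,0.96)$ | $(0,0.01)$ | $k_3,\ k_4+2$ |

The range for $f_3$ follows from the others, and in both censuses exactly two states are rounded up. Lemma 7.4 forces
$$(a_3,a_4)=(k_3+1,\ k_4+1),\qquad (a_3',a_4')=(k_3,\ k_4+2).$$
This is a paradox, because
$$\frac{q_3'-q_3}{q_3}>\frac{0.86}{0.38M}>\frac{1.02}{0.62M}>\frac{q_4'-q_4}{q_4}.$$

Each of the two regions has volume at least $cs$, so it is occupied with probability at least $c\Lambda s^2/M^2$. There are at least $cMs$ choices of $(k_3,k_4)$, and all the regions are disjoint. The probability that no choice has both regions occupied is therefore at most $\exp(-c\Lambda^2s^5/M^3)$. This tends to $0$ because $s^5\ge M^3$, and Theorem 7.2 is proved. ∎

## 8. Conclusion and Next Steps

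For a fixed number of states and independent uniform censuses, these results determine up to logarithmic factors how long quota and population monotonicity can be maintained together. Memory raises the lifespan from $M$ to about $M^{4/3}$, since a conflict on a single pair of states can always be resolved. Knowledge of the future raises it further, until the sample itself dictates how small states must be rounded. When small states are excluded, the lifespan is $M^2$, or infinite if no share can exceed $1/(n-2)$.

Several questions remain. The logarithmic factors in Theorems 6.2 and 7.2 are not determined, and neither is the online exponent when $1/(n-2)<\theta\le2/(n-1)$. Our constants depend on $n$, so houses with only a few seats per state need a separate analysis, as do houses that guarantee each state a seat. Finally, successive real censuses are strongly correlated, and it would be useful to know the lifespans when the population shares follow a random walk.
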